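# On the equivalence between enhanced and classical KKT conditions over nonregular sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enhanced KKT conditions require a sequence of points that violates the constraints in the way prescribed by the multipliers. Andreani, Schuverdt and Secchin showed that this requirement discards no KKT point of a smooth nonlinear program. We ask over which abstract constraint sets the same is true when stationarity is defined by the limiting normal cone. The answer is a nonconvex form of Moreau's decomposition. At a point of a closed set, minimum-norm multipliers are informative in every smooth problem if, and only if, the residual of every projection onto the normal cone is a tangent vector. If free variables may be appended to the problem, this property also characterizes when every KKT point has an informative multiplier. Under the same convention, its directional version characterizes when every KKT point is a limit of the inexact quadratic penalty method. Both properties hold for regular sets, finite unions of subspaces, matrices of bounded rank and all complex analytic sets. Both fail at the origin of the complementarity and vanishing sets, where the enhanced conditions are strictly stronger than KKT.

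**Key words** Enhanced KKT, informative multipliers, limiting normal cone, Moreau decomposition, penalty method.

## 1 Introduction

We are concerned with problems of the form

$$\min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X,\tag{P$_X$}$$

where $f$, $h=(h_1,\dots,h_m)$ and $g=(g_1,\dots,g_p)$ are continuously differentiable on $\mathbb R^n$ and $X\subset\mathbb R^n$ is closed. We call (P$_X$) a *problem over $X$*.

Hestenes [10] observed that the Fritz John multipliers at a minimizer can be chosen with the signs of the constraint violations along some sequence. Bertsekas and Ozdaglar [5] added that this sequence improves the objective and violates the remaining constraints only negligibly. They called the corresponding Lagrange multipliers *informative*. Enhanced conditions were later obtained for convex [6], nonsmooth [18], complementarity [13] and geometric [9] constraints. These works deal with minimizers. Andreani, Schuverdt and Secchin [4] considered arbitrary KKT points instead. For $X=\mathbb R^n$ they proved that the enhancement removes none of them, and that the minimum-norm multiplier is always informative. By the arguments of [5], this extends to regular sets.

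Many sets that algorithms keep in their subproblems are not regular. Sparse vectors, low-rank matrices and complementarity sets are typical examples [12]. Over such sets the KKT conditions are written with the limiting normal cone, and they may hold at points that have feasible descent directions. So it is natural to ask: *over which sets does the enhancement remove KKT points?* To our knowledge, this question has not been studied. The closest results, [5, Proposition 2.2] and [4, Section 4.4.1], rest on convexity of the tangent cone. That hypothesis was introduced for multipliers defined by the polar of the tangent cone. For limiting multipliers we will see that it is neither necessary nor sufficient.

Let $T$ and $N$ be the tangent and limiting normal cones to $X$ at $x^*$. The relevant condition is

$$z-\Pi_N(z)\subset T\qquad\text{for all } z\in\mathbb R^n .$$

For regular sets this is Moreau's decomposition [15], so we call it the *Moreau property*. We prove that it holds exactly when minimum-norm multipliers are always informative. Equivalently, informative multipliers exist at $(x^*,0)$ whenever it is a KKT point of a problem over some $X\times\mathbb R^r$ (Theorem 1). For the weaker quasinormal multipliers of [4] the property is sufficient, and it is also necessary when $T$ is convex (Theorem 2).

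The question has an algorithmic side. When $X=\mathbb R^n$, safeguarded augmented Lagrangian methods share the convergence guarantees of the pure external penalty method [3], and every KKT point satisfies the sequential condition of [2], which is modelled on that method. We show that, allowing free variables, the inexact penalty method can approach every KKT point exactly when a directional Moreau property holds (Theorem 3). Otherwise it avoids some limits of the augmented Lagrangian method, even under the Mangasarian–Fromovitz condition (MFCQ).

Neither property is a disguised form of regularity. For real matrices of bounded rank they follow from the Eckart–Young theorem. For complex analytic sets, however singular, they follow from a theorem of Lê and Teissier [14] and projective duality.

Section 2 contains the definitions. Section 3 compares enhanced and classical stationarity, and Section 4 treats penalty and augmented Lagrangian methods. Section 5 tests the two properties on special sets. Section 6 closes with open questions.

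**Notation** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Pi_S(z)$ for the set of points of $S$ nearest to $z$, and $K^\circ$ for the polar of a cone $K$. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and $z_+$ is the componentwise positive part. The tangent and limiting normal cones are $T_X(x)$ and $N_X(x)$ [17]. The set $X$ is *regular* at $x$ if $N_X(x)=T_X(x)^\circ$.

## 2 Enhanced stationarity with abstract constraints

Fix $x^*\in X$ and put $T=T_X(x^*)$, $N=N_X(x^*)$. The following notions come from [4, 5].

**Definition 1.** *Let $x^*$ be feasible for (P$_X$). A* multiplier *is a pair $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ such that $\mu_jg_j(x^*)=0$ for all $j$ and*

$$-\big[\nabla f(x^*)+\nabla h(x^*)\lambda+\nabla g(x^*)\mu\big]\in N .$$

*If one exists, $x^*$ is a* KKT point. *A multiplier is* quasinormal *if it is zero, or if there is a sequence $\{x^k\}\subset X$ converging to $x^*$ such that*

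- *(a) $\lambda_ih_i(x^k)>0$ whenever $\lambda_i\ne0$, and $g_j(x^k)>0$ whenever $\mu_j>0$;*
- *(b) $f(x^k)<f(x^*)$;*
- *(c) $|h_i(x^k)|=O(w_k)$ whenever $\lambda_i=0$, and $g_j(x^k)_+=O(w_k)$ whenever $\mu_j=0$, where $w_k$ is the smallest violation at $x^k$ among the constraints in (a).*

*It is* informative *if the same holds with $o(w_k)$ in (c). A point with a quasinormal multiplier is an* E-KKT point.

The set of multipliers is closed. It need not be convex, so it may have several elements of minimum norm.

**Definition 2.** *Let $P_\rho=f+\frac\rho2(\|h\|^2+\|g_+\|^2)$. A feasible $x^*$ is a* penalty limit *if there are $\rho_k\to\infty$ and $\{x^k\}\subset X$ converging to $x^*$ such that*

$$\operatorname{dist}\big(-\nabla P_{\rho_k}(x^k),\,N_X(x^k)\big)\to0 .$$

*If, in addition, $\rho_k(h(x^k),g(x^k)_+)\to(\lambda,\mu)$, we call $(\lambda,\mu)$ a* penalty multiplier.

Inactive constraints play no role in these definitions. Also, we may replace $h_i=0$ by $\pm h_i\le0$. In a minimum-norm, quasinormal or penalty multiplier of the new problem, at most one of the two entries for $h_i$ is nonzero, and all the notions above correspond through $\lambda_i=\lambda_i^+-\lambda_i^-$. **We therefore assume in all proofs that there are only inequality constraints, all active.** Write $c=\nabla f(x^*)$, and let $A$ have rows $a_j^\top=\nabla g_j(x^*)^\top$. The multipliers are then the vectors $\mu\ge0$ with $-c-A^\top\mu\in N$.

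We use the directional normal cone $N(u)=N_X(x^*;u)$; see [7]. It consists of the vectors $v$ for which there are $t_k\downarrow0$, $x^k\in X$ and $v^k\in N_X(x^k)$ with $(x^k-x^*)/t_k\to u$ and $v^k\to v$. The map $u\mapsto N(u)$ has closed graph, and $N(u)\subset N(0)=N$. Moreover, $N(su)=N(u)$ for $s>0$, and $N(u)\neq\emptyset$ exactly when $u\in T$.

**Definition 3.** *We call $(u,v)$ a* Moreau pair *if $v\in\Pi_N(u+v)$. At $x^*$, the set $X$ has*

1. *the* Moreau property *if $u\in T$ for every Moreau pair;*
2. *the* directional Moreau property *if $v\in N(u)$ for every Moreau pair.*

The second property implies the first. Since limiting normals are limits of proximal normals and $N$ is a cone, the first can also be written as $N_N(0)\subset T$. Both pass from $X$ to $X\times\mathbb R^r$, whose tangent and normal cones are $T\times\mathbb R^r$ and $N\times\{0\}$.

Expanding squares shows that a Moreau pair satisfies

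$$2u^\top(z-v)\le\|z-v\|^2\qquad\forall z\in N.\tag{1}$$

Taking $z=sv$ with $s$ near $1$ gives $u^\top v=0$. If $v=0$, then (1) gives $u\in N^\circ$, and $N^\circ\subset T$ by [17, Theorems 6.26 and 6.28]. Hence pairs with $u=0$ or $v=0$ always satisfy $v\in N(u)$.

The next lemma is a standard directional form of [17, Proposition 6.27]. We include its short proof.

**Lemma 1.** *If $u$ minimizes a continuously differentiable function $\varphi$ over $T$, then $-\nabla\varphi(u)\in N(u)$.*

*Proof.* Take $t_k\downarrow0$ and $u^k\to u$ with $x^*+t_ku^k\in X$. For large $k$, let $z^k$ minimize $\varphi(z)+\|z-u\|^2$ subject to $x^*+t_kz\in X$ and $\|z-u\|\le1$. Every accumulation point $\bar z$ lies in $T$. Comparison with $u^k$ gives $\varphi(\bar z)+\|\bar z-u\|^2\le\varphi(u)\le\varphi(\bar z)$, so $z^k\to u$. Eventually the ball constraint is inactive, and $-\nabla\varphi(z^k)-2(z^k-u)\in N_X(x^*+t_kz^k)$. Let $k\to\infty$. □

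**Proposition 1.** *If $X$ is regular at $x^*$, then it has the directional Moreau property there.*

*Proof.* The cones $T$ and $N$ are convex and polar to each other [17, Corollary 6.30]. By Moreau's theorem, a Moreau pair satisfies $u\in\Pi_T(u+v)$. Apply Lemma 1 to $\varphi(z)=\frac12\|z-u-v\|^2$. □

## 3 When enhanced and classical KKT coincide

### 3.1 Informative multipliers

We need three lemmas. The first converts tangent directions into sequences in $X$.

**Lemma 2.** *Let $\mu$ be a multiplier and $v=-c-A^\top\mu$. Suppose that $\{u^k\}\subset T$ satisfies*

$$(Au^k)_+\to\mu,\qquad\limsup_{k\to\infty}c^\top u^k\le-\|\mu\|^2.\tag{2}$$

*Then $\mu$ is informative. If there are also $v^k\in N(u^k)$ with $v^k\to v$, then $\mu$ is a penalty multiplier.*

*Proof.* For each $k$, tangency of $u^k$ and differentiability give $t_k\in(0,1/k]$ and $x^k\in X$ with $\|x^k-x^*\|\le1/k$ and

$$\Big\|\frac{g(x^k)}{t_k}-Au^k\Big\|\le\frac1k,\qquad\Big|\frac{f(x^k)-f(x^*)}{t_k}-c^\top u^k\Big|\le\frac1k .$$

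Thus $g(x^k)_+/t_k\to\mu$. If $\mu\ne0$, then (a) and (b) hold for large $k$. Moreover, $w_k/t_k$ tends to the smallest positive entry of $\mu$, while $g_j(x^k)_+=o(t_k)$ whenever $\mu_j=0$. So $\mu$ is informative.

Under the additional hypothesis, $t_k$ and $x^k$ can be chosen so that also $\operatorname{dist}(v^k,N_X(x^k))\le1/k$. For $\rho_k=1/t_k$ we have $\rho_kg(x^k)_+\to\mu$ and $-\nabla P_{\rho_k}(x^k)\to v$. This proves the last claim. □

The second lemma extends [5, Lemma 2.1] to nonconvex cones. Like that result, it rests on a quadratic regularization. The new point is that the directions it produces come from Moreau pairs.

**Lemma 3.** *Let $\mu$ be a multiplier of minimum norm. There are $u^k$ and $v^k$ such that each $(u^k/k,v^k)$ is a Moreau pair, (2) holds, and $v^k\to-c-A^\top\mu$.*

*Proof.* Let $\mu^k$ minimize, over $\nu\ge0$, the coercive function

$$\tfrac12\|\nu\|^2+\tfrac12\|\nu-\mu\|^2+\tfrac k2\operatorname{dist}(-c-A^\top\nu,N)^2 .$$

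The minimum value is at most $\frac12\|\mu\|^2$. So $\{\mu^k\}$ is bounded, and each accumulation point $\bar\mu$ is a multiplier with $\|\bar\mu\|^2+\|\bar\mu-\mu\|^2\le\|\mu\|^2$. Minimality of $\|\mu\|$ gives $\mu^k\to\mu$.

Choose $v^k\in\Pi_N(-c-A^\top\mu^k)$ and put $u^k=-k(c+A^\top\mu^k+v^k)$. Then $(u^k/k,v^k)$ is a Moreau pair, $u^k/k\to0$, and $v^k\to-c-A^\top\mu$.

The point $\mu^k$ also minimizes the smooth function obtained by replacing the distance with $\|c+A^\top\nu+v^k\|$. The gradient of this function at $\mu^k$ is $2\mu^k-\mu-Au^k$. The optimality conditions on the orthant give

$$\mu^k=(Au^k+\mu-\mu^k)_+,\qquad(\mu^k)^\top Au^k=(\mu^k)^\top(2\mu^k-\mu).$$

The first identity yields $(Au^k)_+\to\mu$. Since $(u^k)^\top v^k=0$, the second yields

$$c^\top u^k=-\tfrac1k\|u^k\|^2-(\mu^k)^\top Au^k\le-(\mu^k)^\top(2\mu^k-\mu)\to-\|\mu\|^2 .\qquad\square$$

The third lemma builds linear problems that single out a prescribed Moreau pair. Here we translate so that $x^*=0$. For an $n\times n$ matrix $B$ and $\varepsilon>0$, consider

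$$\min_{x\in X}\ -(v+\varepsilon B^\top\mathbf 1)^\top x\quad\text{subject to}\quad Bx\le0,\tag{3}$$

and

$$\min_{(x,y)\in X\times\mathbb R}\ y-v^\top x\quad\text{subject to}\quad g_0=-y\le0,\quad g_j=-y-\varepsilon(Bx)_j\le0,\quad j=1,\dots,n.\tag{4}$$

**Lemma 4.** *Let $(u,v)$ be a Moreau pair, and let $U$ be an open ball centered at $u$ with $0\notin U$. There are $B$ and $\varepsilon$ such that*

1. *every $d\ne0$ with $Bd\ge0$ is a positive multiple of a point of $U$;*
2. *$\varepsilon\mathbf 1$ is the only minimum-norm multiplier of (3) at the origin;*
3. *$(1,0,\dots,0)$ is the only multiplier of (4) at the origin.*

*Proof.* Choose linearly independent $b_1,\dots,b_n\in U$ with mean $u$. For instance, take the vertices of a small simplex centered at $u$ in the hyperplane $u+u^\perp$. Let $B$ be the inverse of the matrix with columns $b_j/n$. Then $Bu=\mathbf 1$, and item 1 follows from the convexity of $U$. Fix $0<\varepsilon<\|B\|^{-2}$.

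A vector $\mu=\varepsilon\mathbf 1+\delta\ge0$ is a multiplier of (3) exactly when $v-B^\top\delta\in N$. This holds for $\delta=0$. For any such $\delta$, (1) gives $-2\cdot\mathbf 1^\top\delta\le\|B\|^2\|\delta\|^2$. Hence

$$\|\mu\|^2-\|\varepsilon\mathbf 1\|^2=2\varepsilon\mathbf 1^\top\delta+\|\delta\|^2\ge(1-\varepsilon\|B\|^2)\|\delta\|^2,$$

which proves item 2.

A vector $(\mu_0,\mu)\in\mathbb R_+\times\mathbb R^n_+$ is a multiplier of (4) exactly when

$$\mu_0+\mathbf 1^\top\mu=1,\qquad v+\varepsilon B^\top\mu\in N .$$

This holds for $(1,0)$. For any multiplier we have $0\le\mu_j\le1$, so (1) gives

$$2\varepsilon\mathbf 1^\top\mu\le\varepsilon^2\|B\|^2\|\mu\|^2\le\varepsilon\mathbf 1^\top\mu .$$

Thus $\mu=0$. □

For inequality constraints, MFCQ asks for a direction in the polar of the normal cone along which all active constraints have negative derivative [4, Definition 6]. Problem (4) satisfies it with the direction $(0,1)$.

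We can now prove the main result.

**Theorem 1.** *Let $X$ be closed and $x^*\in X$. The following are equivalent.*

1. *$X$ has the Moreau property at $x^*$.*
2. *In every problem over $X$ with KKT point $x^*$, all minimum-norm multipliers are informative.*
3. *In every such problem, all nonzero minimum-norm multipliers satisfy the sign condition (a) along some sequence in $X$ converging to $x^*$.*
4. *For every $r\ge0$, every problem over $X\times\mathbb R^r$ with KKT point $(x^*,0)$ has an informative multiplier there.*

*If they fail, there is a problem over $X\times\mathbb R$ with affine data and MFCQ whose only multiplier at $(x^*,0)$ is quasinormal but not informative.*

*Proof.* Under item 1, the vectors $u^k$ of Lemma 3 belong to $T$, and Lemma 2 gives item 2. Item 3 follows. Applying the same argument to $X\times\mathbb R^r$ gives item 4.

Suppose that item 1 fails, and translate so that $x^*=0$. Take a Moreau pair with $u\notin T$ and an open ball $U$ centered at $u$ that misses $T$. Apply Lemma 4. We claim that

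$$\text{no sequence }\{x^k\}\subset X\text{ converging to }0\text{ satisfies }Bx^k>0.\tag{5}$$

Otherwise an accumulation point $d$ of $x^k/\|x^k\|$ would be a nonzero tangent vector with $Bd\ge0$, contrary to Lemma 4(1).

For the minimum-norm multiplier $\varepsilon\mathbf 1$ of (3), condition (a) reads $Bx^k>0$. So item 3 fails.

The only multiplier of (4) is quasinormal, as the sequence $(0,-1/k)$ shows. If it were informative along $(x^k,y_k)$, then $g_0(x^k,y_k)>0$ and $g_j(x^k,y_k)_+=o(g_0(x^k,y_k))$ for $j\ge1$. For large $k$ this gives

$$\varepsilon(Bx^k)_j=g_0(x^k,y_k)-g_j(x^k,y_k)>0,\qquad j=1,\dots,n,$$

contrary to (5). So item 4 fails, and the last statement is proved. □

**Remark 1.** *For $X=\mathbb R^n$, the choice between $O(w_k)$ and $o(w_k)$ in Definition 1 affects only the multipliers [4, Theorem 5]. Whenever the Moreau property fails, it changes the set of stationary points of some problem over $X\times\mathbb R$.*

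The free variable in item 4 cannot be dropped.

**Example 1.** Let $X\subset\mathbb R^3$ be the union of the three coordinate planes and the ray $\mathbb R_+\mathbf 1$, and let $x^*=0$. Then $T=X$, and $N$ is the union of the three axes and the plane $\mathbf 1^\perp$. For small $s>0$, the pair $(-s\mathbf 1,\,e_1-e_2)$ violates the Moreau property.

Nevertheless, every problem over $X$ with KKT point $0$ has an informative multiplier. Let $\mu$ be a multiplier. If $c+A^\top\mu$ lies on an axis, apply Theorem 1 to the coordinate plane orthogonal to that axis. If $c^\top\mathbf 1=0$, the zero vector is a multiplier.

In the remaining case, $\mathbf 1^\top(c+A^\top\mu)=0$ gives an index $j$ with $(a_j^\top\mathbf 1)(c^\top\mathbf 1)<0$. The cone $\{d\mid c^\top d<0<a_j^\top d\}$ contains $\mathbf 1$ or $-\mathbf 1$, and hence a line through that point. So it contains a point $d$ of a coordinate plane. Choose $\nu\ge0$ with support $\{i\mid a_i^\top d>0\}$ and $\mathbf 1^\top(c+A^\top\nu)=0$, by taking the entries other than $\nu_j$ small and solving for $\nu_j$. Then $\nu$ is informative along $x^k=d/k$.

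### 3.2 Quasinormal multipliers

The Moreau property is sufficient for the equivalence between KKT and E-KKT. By Example 1 it is not necessary in general. It is necessary when the tangent cone is convex.

**Theorem 2.** *Suppose that $x^*$ is E-KKT in every problem over $X$ in which it is KKT. Then*

$$N+T^\circ\subset N.\tag{6}$$

*If $T$ is convex, then this supposition, the inclusion (6) and the Moreau property at $x^*$ are all equivalent.*

*Proof.* Let $v\in N$ and $a\in T^\circ$. By [17, Theorem 6.11], there is a continuously differentiable $g$ with $g(x^*)=0$, $\nabla g(x^*)=a$ and $g\le0$ on $X$. For the objective $f(x)=-(v+a)^\top x$ and the constraint $g\le0$, the number $1$ is a multiplier. No point of $X$ violates the constraint, so a quasinormal multiplier must be zero. Hence $v+a\in N$.

Now assume (6), and let $(u,v)$ be a Moreau pair. For $a\in T^\circ$, put $z=v+sa$ in (1) and let $s\downarrow0$. This gives $u^\top a\le0$, so $u\in T^{\circ\circ}$. If $T$ is convex, then $T^{\circ\circ}=T$ and the Moreau property holds. Theorem 1 gives the remaining implication. □

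Convexity of $T$ does not imply (6).

**Example 2.** Let $X=\{x\in\mathbb R^2\mid x_2\ge0,\ |x_1|\ge x_2^2\}$ and $x^*=0$. Then $T$ is the upper half-plane, and $N=\mathbb Re_1\cup\mathbb R_+(-e_2)$. Minimize $x_2-x_1$ over $X$ subject to $-x_2\le0$. The multiplier condition $(1,\mu-1)\in N$ holds only for $\mu=1$. The constraint is never violated on $X$, so the origin is KKT but not E-KKT. Thus the extension to convex tangent cones in [4, Section 4.4.1] requires either multipliers defined by $T^\circ$, as in [5], or the additional condition (6).

### 3.3 Which points are discarded

The next result locates the KKT points that can be lost. It applies the penalty argument of [5] on the tangent cone, and it makes no assumption on $X$ beyond closedness.

**Proposition 2.** *Suppose that $x^*$ is feasible and that, for some $\kappa\ge0$,*

$$c^\top u+\kappa\|(Au)_+\|\ge0\qquad\forall u\in T.\tag{7}$$

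*Then $x^*$ has a multiplier that is both informative and a penalty multiplier.*

*Proof.* Let $u^k$ minimize $c^\top u+\frac12\|(Au)_+\|^2+\frac1{2k}\|u\|^2$ over $T$, and put $\mu^k=(Au^k)_+$. Optimality along the ray through $u^k$, together with (7), gives

$$\|\mu^k\|^2+\tfrac1k\|u^k\|^2=-c^\top u^k\le\kappa\|\mu^k\|.$$

So $\|\mu^k\|\le\kappa$ and $u^k/k\to0$. By Lemma 1, $v^k=-c-A^\top\mu^k-u^k/k$ belongs to $N(u^k)\subset N$. Along a subsequence, $\mu^k$ converges to a multiplier and (2) holds. Apply Lemma 2. □

Condition (7) holds if $-c-A^\top\mu\in T^\circ$ for some $\mu\ge0$. If $T$ is a finite union of polyhedral cones, Farkas' lemma applied to each piece shows that (7) holds unless some $u\in T$ satisfies $Au\le0$ and $c^\top u<0$. Over such sets, every KKT point without an informative multiplier therefore has a descent direction for the linearized problem.

## 4 On penalty and augmented Lagrangian methods

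We now consider methods that penalize $h$ and $g$ and keep $X$ in their subproblems. As in Definition 2 and in [12], the subproblems are solved to approximate stationarity with respect to the limiting normal cone. Particular inner solvers can guarantee more [16].

**Theorem 3.** *Let $X$ be closed and $x^*\in X$. The following are equivalent.*

1. *$X$ has the directional Moreau property at $x^*$.*
2. *In every problem over $X$ with KKT point $x^*$, all minimum-norm multipliers are penalty multipliers.*
3. *For every $r\ge0$, in every problem over $X\times\mathbb R^r$ with KKT point $(x^*,0)$, this point is a penalty limit.*

*If they fail, item 3 fails for a problem over $X\times\mathbb R$ with affine data, MFCQ and a unique multiplier.*

*Proof.* Under item 1, the vectors of Lemma 3 satisfy $v^k\in N(u^k)$. Lemma 2 gives item 2. The same argument over $X\times\mathbb R^r$ gives item 3.

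Suppose that item 1 fails, and translate so that $x^*=0$. Take a Moreau pair with $v\notin N(u)$; then $u\ne0$. By closedness of the graph, there is an open ball $U$ centered at $u$ such that $v\notin N(u')$ for all $u'\in U$. In particular, $0\notin U$. Apply Lemma 4. We claim that

$$\text{there are no }x^k\to0\text{ in }X\text{ and }v^k\to v\text{ with }v^k\in N_X(x^k)\text{ and }Bx^k>0.\tag{8}$$

Otherwise an accumulation point $d$ of $x^k/\|x^k\|$ would satisfy $Bd\ge0$ and $v\in N(d)$, contrary to Lemma 4(1).

If $\varepsilon\mathbf 1$ were a penalty multiplier of (3), we would have $\rho_k(Bx^k)_+\to\varepsilon\mathbf 1$ and $-\nabla P_{\rho_k}(x^k)\to v$. This contradicts (8), so item 2 fails.

Suppose that the origin is a penalty limit of (4) along $(x^k,y_k)$. Put $\mu^k_j=\rho_kg_j(x^k,y_k)_+$ and $\mu^k=(\mu_1^k,\dots,\mu_n^k)$. There are $v^k\in N_X(x^k)$ such that

$$\mu_0^k+\mathbf 1^\top\mu^k\to1,\qquad v+\varepsilon B^\top\mu^k-v^k\to0 .$$

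The sequence $(\mu_0^k,\mu^k)$ is bounded, and its accumulation points are multipliers. By Lemma 4(3) it converges to $(1,0)$, and so $v^k\to v$. For large $k$ and all $j\ge1$ we have $\mu_0^k>\mu_j^k$, hence $g_0(x^k,y_k)>g_j(x^k,y_k)$. This means $Bx^k>0$, again contradicting (8). □

**Remark 2.** *The last argument uses only that $\mu_j^k=\theta_k(g_j(x^k,y_k))$ for a nonnegative nondecreasing function $\theta_k$ common to all constraints. The origin of (4) is therefore also out of reach of the unweighted logarithmic barrier and exponential penalty methods.*

The safeguarded augmented Lagrangian method [1, 12] behaves differently. It replaces $P_\rho$ by

$$L_\rho(x,\bar\mu)=f(x)+\frac\rho2\big\|(g(x)+\bar\mu/\rho)_+\big\|^2,$$

and updates $\bar\mu$ by projecting $(\bar\mu+\rho g(x))_+$ onto a box $[0,\mu_{\max}]^p$. Every KKT pair whose multiplier lies in the box is a fixed point of this iteration. Hence, whenever the directional Moreau property fails, some problem over $X\times\mathbb R$ has an augmented Lagrangian limit that is not a penalty limit. Such a limit can attract iterations started elsewhere.

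**Example 3.** Let $X=\{x\in\mathbb R^2_+\mid x_1x_2=0\}$. At the origin, $N=(-\mathbb R^2_+)\cup\{v\mid v_1v_2=0\}$. Consider

$$\min_{x\in X}\ \tfrac12(x_1+1)^2+\tfrac12(x_2-1)^2\quad\text{subject to}\quad-x_1\le0 .$$

The origin is not a local minimizer, but it is KKT with the unique multiplier $1$. On $X$ we have $\nabla P_\rho=\nabla f$, and $-\nabla f(0)=(-1,1)\notin N$. So the origin is not a penalty limit.

Now start the augmented Lagrangian method with any $\bar\mu^1\in(1,\mu_{\max}]$, and let $\rho_k\ge\rho_1>0$. The point

$$x^k=\Big(\frac{\bar\mu^k-1}{1+\rho_k},\,0\Big)$$

is a strict local minimizer of $L_{\rho_k}(\cdot,\bar\mu^k)$ over $X$. It yields $\bar\mu^{k+1}-1=(\bar\mu^k-1)/(1+\rho_k)$. These iterates converge at least linearly to the origin.

## 5 Special abstract sets

### 5.1 Disjunctive and reverse convex constraints

**Proposition 3.** *A finite union of affine subspaces has the directional Moreau property at every point. The complement of an open convex set has the Moreau property at every point.*

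*Proof.* For the first claim, translate so that $x^*=0$. Discard the subspaces that miss the origin or are contained in another one, and call the remaining ones $L_i$. The points of $L_i$ lying in no other subspace are dense in $L_i$. Hence $L_i^\perp\subset N_X(x)$ for all $x\in L_i$ near $0$, and $N=\bigcup_iL_i^\perp$. Let $(u,v)$ be a Moreau pair with $v\in L_i^\perp$. Then $v$ is the projection of $u+v$ onto $L_i^\perp$, so $u\in L_i$. Thus $v\in N_X(tu)$ for small $t>0$.

For the second claim, every boundary point $x$ of $X$ lies on the boundary of a closed half-space contained in $X$. So a nonzero $v\in T_X(x)^\circ$ is an outer normal of that half-space, and $\{z\mid v^\top(z-x)\le0\}\subset X$. Passing to the limit, the same inclusion holds at $x^*$ for all nonzero $v\in N$. A Moreau pair has $u^\top v=0$, so $u\in T$ if $v\ne0$. The case $v=0$ was settled in Section 2. □

The first claim covers sparsity constraints. The four usual planar disjunctions behave as follows at the origin.

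| Constraint | $N$ | KKT $\Rightarrow$ E-KKT | Moreau | Directional Moreau |
|---|---|---|---|---|
| Switching: $x_1x_2=0$ | $\mathbb Re_1\cup\mathbb Re_2$ | yes | yes | yes |
| Or: $\min\{x_1,x_2\}\le0$ | $\mathbb R_+e_1\cup\mathbb R_+e_2$ | yes | yes | no |
| Complementarity: $x\ge0$, $x_1x_2=0$ | $(-\mathbb R^2_+)\cup\mathbb Re_1\cup\mathbb Re_2$ | no | no | no |
| Vanishing: $x_1\ge0$, $x_1x_2\le0$ | $\mathbb Re_1\cup\mathbb R_+e_2$ | no | no | no |

The positive entries follow from Proposition 3 and Theorem 1. In the second row, $(-e_2,e_1)$ is a Moreau pair, but $N(-e_2)=\{0\}$. In the last two rows, $e_2\in N$ and $-e_1\in T^\circ$, while $e_2-e_1\notin N$, so (6) fails.

There is no conflict with the equivalence between M-stationarity and its enhanced version in [4, Theorem 7]. The sequences used there may leave the complementarity set, whereas those of Definition 1 stay in $X$.

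### 5.2 Rank constraints

**Proposition 4.** *Let $r<q\le\ell$. The set $X=\{Y\in\mathbb R^{q\times\ell}\mid\operatorname{rank}Y\le r\}$ has the directional Moreau property at every point.*

*Proof.* By [11], for every $Y\in X$,

$$N_X(Y)=\{V\mid Y^\top V=0,\ VY^\top=0,\ \operatorname{rank}V\le q-r\}.\tag{9}$$

In suitable orthonormal bases the reference point is $Y^*=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ nonsingular of order $s\le r$. Partition all matrices accordingly, and let $(U,V)$ be a Moreau pair. Then $V=\operatorname{diag}(0,V_{22})$, and $V_{22}$ is a best approximation of $U_{22}+V_{22}$ of rank at most $q-r$. By the Eckart–Young theorem, it is a truncated singular value decomposition. Hence

$$\operatorname{rank}U_{22}\le(q-s)-(q-r)=r-s,\qquad U_{22}^\top V_{22}=0,\qquad V_{22}U_{22}^\top=0 .$$

For $t>0$, define

$$L_t=\begin{pmatrix}I&0\\ tU_{21}\Sigma^{-1}&I\end{pmatrix},\qquad R_t=\begin{pmatrix}I&t\Sigma^{-1}U_{12}\\ 0&I\end{pmatrix},\qquad Y_t=L_t\begin{pmatrix}\Sigma+tU_{11}&0\\ 0&tU_{22}\end{pmatrix}R_t .$$

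Then $Y_t\in X$ and $Y_t=Y^*+tU+O(t^2)$. By (9), the matrix $L_t^{-\top}VR_t^{-\top}$ belongs to $N_X(Y_t)$, and it tends to $V$. Thus $V\in N(U)$. □

Adding a semidefiniteness constraint changes the answer.

**Example 4.** In the space of symmetric matrices of order $q$, let $X=\{Y\succeq0\mid\operatorname{rank}Y\le r\}$ with $1\le r<q$, and let $Y^*=0$. Then $T^\circ$ is the negative semidefinite cone. The set $X$ is invariant under congruence, so every $V\in T_X(Y)^\circ$ satisfies $VY=0$. Hence each element of $N$ is singular or negative semidefinite.

The matrix $E=e_qe_q^\top$ is normal to $X$ at $t\operatorname{diag}(I_r,0)$ for all $t>0$, so $E\in N$. But $E-\frac12I\notin N$. Thus (6) fails, and some problem over $X$ has the origin as a KKT point that is not E-KKT.

### 5.3 Complex analytic sets

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\operatorname{Re}\sum_iu_i\bar v_i$. Let $[u]$ denote the class of $u\ne0$ in $\mathbb P=\mathbb P^{n-1}(\mathbb C)$. At a smooth point of a complex analytic set the normal cone is a complex subspace. Up to conjugation, its classes are the tangent hyperplanes at that point.

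Let $V\subsetneq\mathbb P$ be an irreducible projective variety with affine cone $\widehat V$. Its *conormal variety* $C(V)$ is the closure of the set of pairs $([u],[v])$ such that $u$ is a smooth point of $\widehat V$ and $v$ is normal to $\widehat V$ at $u$. The *dual variety* $V^\vee$ is the projection of $C(V)$ onto the second factor. We use two classical results.

- **Biduality** [8, Section 2.3]. The variety $V^\vee\subsetneq\mathbb P$ is irreducible, and $C(V^\vee)$ is obtained from $C(V)$ by exchanging the two factors.
- **The Lê–Teissier theorem** [14, Section 2.1]; see also [8, Section 3]. Let $z$ be a point of a complex analytic set $Z\subset\mathbb C^n$ that is neither isolated nor interior. Let $D(Z,z)$ be the set of limits of $([z^k-z],[v^k])$, where $z^k\ne z$ are smooth points tending to $z$ and $0\ne v^k\in N_Z(z^k)$. Then $D(Z,z)$ is a nonempty finite union of conormal varieties.

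The second result is usually stated for equidimensional germs. The general case follows by taking the union over the irreducible components.

**Theorem 4.** *Every closed set that coincides with a complex analytic set near $x^*$ has the directional Moreau property at $x^*$.*

*Proof.* We first record two facts about any $Z$ and $z$ as above.

(i) *If $([u],[v])\in D(Z,z)$, then $v\in N_Z(z;u)$.*

Consider the triples $(x,[x-z],[\bar\nu])$, where $x\ne z$ is a smooth point and $0\ne\nu\in N_Z(x)$. Their closure is an analytic set, in which they form the complement of a nowhere dense analytic subset. By curve selection, $(z,[u],[\bar v])$ is reached along a holomorphic arc of such triples. Its first component is $x(s)=z+s^e(\beta u+O(s))$, with $e\ge1$ and $\beta\in\mathbb C\setminus\{0\}$. Let $s\to0$ along a ray on which $\beta s^e>0$, and rescale the normals by complex factors so that they tend to $v$. This proves (i).

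(ii) *Every nonzero $v\in T_Z(z)^\circ$ is a limit of normals at smooth points $z^k\ne z$ tending to $z$.*

Take a conormal variety $C(V)\subset D(Z,z)$. By (i), $\widehat V\subset T_Z(z)$. Since $\widehat V=-\widehat V$, the vector $v$ is orthogonal to the span of $\widehat V$. So it is normal to $\widehat V$ at any smooth point $u\ne0$, and $([u],[v])\in C(V)\subset D(Z,z)$. This proves (ii).

If $x^*$ is isolated in $X$ or interior to it, Proposition 1 applies. Otherwise, no point of $X$ near $x^*$ is isolated or interior. Write $D(X,x^*)=\bigcup_\alpha C(V_\alpha)$ and $W_\alpha=V_\alpha^\vee$. By (ii) and a diagonal argument, every nonzero element of $N$ is a limit of normals at smooth points different from $x^*$. Together with (i), this gives

$$N=\bigcup_\alpha\widehat W_\alpha .$$

Let $(u,v)$ be a Moreau pair with $u\ne0$ and $v\ne0$, and choose $\alpha$ with $v\in\widehat W_\alpha$. Then $v$ is a point of $\widehat W_\alpha$ nearest to $u+v$, so $u\in T_{\widehat W_\alpha}(v)^\circ$. Applying (ii) to $\widehat W_\alpha$ at $v$ gives $([v],[u])\in C(W_\alpha)$. By biduality, $([u],[v])\in C(V_\alpha)\subset D(X,x^*)$. Finally, (i) gives $v\in N(u)$. □

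Only $X$ is required to be complex analytic; the functions $f$, $h$ and $g$ are arbitrary real $C^1$ functions. Theorem 4 covers, for example, complex Hankel matrices of bounded rank and complex tensors of bounded border rank. It needs no formula for their normal cones.

**Corollary 1.** *Let $X$ be a regular set, a finite union of affine subspaces, a set of matrices as in Proposition 4, or a closed complex analytic set. At every KKT point of a problem over $X$, every minimum-norm multiplier is informative and is a penalty multiplier. No constraint qualification is needed.*

## 6 Conclusions

Over a general closed set, the equivalence between classical and enhanced KKT stationarity found in [4] is governed by the normals to the normal cone. When they are all tangent to the set, every minimum-norm multiplier is informative. When one of them is not, a linear problem with one additional variable has a KKT point with no informative multiplier. The directional version of this property plays the same role for limits of the inexact penalty method. These criteria separate sparsity and rank constraints from complementarity and vanishing constraints, although none of these sets is regular.

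Two questions remain open. When the tangent cone is not convex, we have only a necessary condition, (6), and a sufficient one, the Moreau property, for every KKT point to have a quasinormal multiplier. It would also be useful to know which real algebraic sets share the behaviour described in Proposition 4 and Theorem 4.
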